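# Extremely noisy patterns lock Minimal Dense Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal dense associative memory of Alemanno, Centonze and Fachechi stores $K=\alpha N$ Boolean patterns under Gaussian noise of amplitude $\sqrt K$, and still recognizes them. We ask whether an observer who knows all the couplings, but has no cue, can find any of the patterns. At small $\alpha$ we prove that a cue recalls every pattern in a bounded number of steps, and we give two lower bounds for the problem without a cue.

The first is unconditional. No polynomial of degree up to $cN$ in the couplings strongly separates the network from one that has stored pure noise. If all but $r$ of the noisy patterns are disclosed, the same holds up to degree $cr$, and this order is optimal for small $\alpha$ and $r\ge\log N$.

The second covers all polynomial-time algorithms. If a vanishing fraction of the memory slots is left blank, finding one pattern would refute the tensor PCA conjecture. This holds down to noise amplitude $N^{1/4+\varepsilon}$, whereas at amplitude $N^{1/4-\varepsilon}$ almost all patterns can be read in polynomial time.

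## 1 Introduction

Trained neural networks are often distributed with all their weights, and it is natural to ask what the weights disclose about the data. Associative memories allow a precise version of this question. They are built to return a pattern to anyone who supplies a rough copy of it, but it is not clear whether they must also return it to someone who supplies nothing.

Dense associative memories [1] can trade storage for tolerance to noise [2, 3]. In particular, Alemanno, Centonze and Fachechi [4] introduced the *minimal dense associative memory* (MDAM), a quartic network with a linear number of patterns, each buried in noise of order $\sqrt N$. Their replica-symmetric analysis finds a retrieval phase. It assumes a condensed pattern and does not address how such a state could be located.

Reading patterns from couplings has been studied in other regimes. Goldt et al. [5] treat pairwise networks with few patterns, and Agliari et al. [6] use Hebbian tensors together with observed mixtures. Without noise, our problem is a tensor decomposition. It is easy at linear load [7, 8], and the low-degree obstruction of Wein [9] starts only at $K\gg N^2$. With noise, the closest results are the lower bounds for tensor PCA [10], which has one planted vector [11, 12, 13, 14].

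Here we show that noise makes the MDAM hard to read already at linear load. This is not apparent from the data: for $\alpha<1$, each noisy pattern reveals its signal in its top eigenvector. The Hebbian sum, however, forgets an orthogonal basis of $\mathbb R^K$. The observer therefore faces $K$ planted vectors tied together by an exact orthogonality constraint. One cannot reduce this to a single planted vector by disclosing the others, because the last few patterns then become easy to find.

We follow two routes. The first treats all the patterns at once, through a bound on the orthogonal Brézin–Gross–Witten integral at complex coupling. The second is a reduction from tensor PCA, which needs a few slots to be left blank. We then draw the phase diagram in the noise amplitude.

## 2 Reading a Minimal Dense Associative Memory

Fix $\alpha>0$ and put $K=\lfloor\alpha N\rfloor$ and $D=\binom N2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|_{L^p}$ for moments. "With high probability" (w.h.p.) refers to $N\to\infty$.

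**Definition 1.** Let $\xi^1,\dots,\xi^K$ be independent and uniform in $\{\pm1\}^N$. Let $J^\mu$ be symmetric matrices with zero diagonal and independent $\mathcal N(0,1)$ entries above it. The noisy patterns and the couplings are

$$\eta^\mu_{ij}=\xi^\mu_i\xi^\mu_j+\omega J^\mu_{ij}\quad(i\ne j),\qquad \eta^\mu_{ii}=0,\qquad W_{ij,kl}=\sum_{\mu=1}^K\eta^\mu_{ij}\eta^\mu_{kl}.$$

The internal fields, cost function and Mattis magnetizations are

$$h_i=\frac1{2N^3}\sum_{j,k,l}W_{ij,kl}\sigma_j\sigma_k\sigma_l,\qquad \mathcal H=-\sum_ih_i\sigma_i,\qquad m_\mu=\frac1N\sum_i\xi^\mu_i\sigma_i .$$

The choice $\omega=\sqrt K$ gives the model of [4], with its overall prefactor and its diagonal entries removed.

**Remark 1.** Regard $\eta$ as a $K\times D$ matrix. Then $W=\eta^{\mathsf T}\eta$ is unchanged by $\eta\mapsto O\eta$ for $O\in O(K)$. Conversely, factoring $W$ and applying a random rotation produces $O\eta$, with $O$ Haar distributed and independent of $\eta$.

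We first check that the network does store its patterns.

**Proposition 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<m\le1$, $\alpha\le cm^6$ and $\omega\le\sqrt K$. Then w.h.p., for every $\mu$ and every cue $\sigma$ with*

$$m_\mu\ge m,\qquad \max_{\nu\neq\mu}|m_\nu|\le m^2/10,$$

*the parallel dynamics $\sigma_i\leftarrow\operatorname{sign}h_i$ satisfies $m_\mu\ge1-C\alpha$ at all times after $C\log(1/\alpha)$.*

*Proof.* See Appendix B. ∎

A copy of $\xi^\mu$ whose bits are flipped independently, with a fixed probability below $(1-m)/2$, is w.h.p. such a cue. We now take the cue away.

**Definition 2.** An *extractor* is a randomized polynomial-time algorithm that maps $W$ to a configuration $\sigma$ such that, for some constants $\delta,B>0$ and all large $N$,

$$\mathbb P\Big(\max_\mu|m_\mu(\sigma)|\ge\delta\Big)\ge N^{-B}.$$

Algorithms may use real arithmetic and draw Gaussian variables. An algorithm returning a polynomial list that contains such a $\sigma$ gives an extractor, by choosing an entry at random.

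### 2.1 Route One: Low-degree polynomials

We allow the observer to know $\eta^{r+1},\dots,\eta^K$ exactly. Subtracting their contribution leaves

$$W^{(r)}=\sum_{\mu\le r}\eta^\mu\otimes\eta^\mu .$$

The original problem is $r=K$.

**Definition 3.** The *empty network* has $\eta^\mu=\sqrt{1+\omega^2}\,J^\mu$ for $\mu\le r$. We denote its expectation by $\mathbb E_0$, and that of Definition 1 by $\mathbb E$.

**Proposition 2 (main result).** *Let $\alpha,\omega_0>0$ and $\omega\ge\omega_0\sqrt N$. There are $c,C>0$, depending only on $\alpha$ and $\omega_0$, such that for all $1\le r\le K$ and all polynomials $f$ of degree at most $cr$,*

$$\big|\mathbb E f(W^{(r)})\big|\le C\,\big(\mathbb E_0f(W^{(r)})^2\big)^{1/2}.\tag{2.1}$$

Applied to $f-\mathbb E_0f$, this says that storing the patterns shifts any such statistic by a bounded number of standard deviations. Thus no such statistic strongly separates the two networks.

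By contrast, one recovered pattern would tell them apart. For $\omega=\sqrt K$, inequality (B.1) below gives $-\mathcal H\le C\alpha N$ everywhere in the empty network. In the loaded network, $|m_\mu|\ge\delta$ gives $-\mathcal H\ge\delta^4N/4$ once $\alpha$ is small.

The proof starts from Mehler's formula. Let $H_{\mathbf n}$ be the orthonormal Hermite polynomials on $\mathbb R^M$, and set $\Phi_k(x,x')=\sum_{|\mathbf n|=k}H_{\mathbf n}(x)H_{\mathbf n}(x')$. If $|x|^2=|x'|^2=M$ and $t$ is complex with $|t|\le\frac12$, then

$$\sum_{k\ge0}t^k\Phi_k(x,x')=\exp\Big(\hat t\,\langle x,x'\rangle-\frac M2\hat t^{\,2}+M\varphi(t)\Big),\qquad \hat t=\frac t{1-t^2},\tag{2.2}$$

where

$$\varphi(t)=-\tfrac12\log(1-t^2)-\frac{t^2}{1-t^2}+\tfrac12\hat t^{\,2}=O(|t|^4).$$

We need two lemmas, proved in Appendix A. The first concerns the Brézin–Gross–Witten integral [15], $Z(B)=\mathbb E_O\,e^{\operatorname{tr}OB}$, with $O$ Haar in $O(r)$.

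**Lemma 1.** *Let $r\ge4$, let $B$ be a real $r\times r$ matrix with $\|B\|\le r/4$, and let $z\in\mathbb C$ with $|z|\le1$. Then, with an absolute constant $C$,*

$$\log|Z(zB)|\le\frac{\operatorname{Re}z^2}{2r}\|B\|_2^2+C\,\mathcal E(B),\qquad \mathcal E(B)=1+\frac{\|B\|_2\|B\|_6^3}{r^3}.$$

In our application the first term has order $r$ and may be negative, while $\mathcal E$ is typically of order one. Ordinary concentration of measure does not capture this cancellation. Complex asymptotics for the unitary integral were studied by Novak [16] with different methods.

**Lemma 2.** *Let $\xi,\xi'$ be independent families of $r\le\alpha N$ patterns, and put*

$$A_{\mu\nu}=D^{-1/2}\sum_{i<j}\xi^\mu_i\xi^\mu_j\,\xi'^\nu_i\xi'^\nu_j,\qquad R=\Big|\frac{\|A\|_2^2}r-r\Big|+\frac{\|A\|_6^3}{r^2}.$$

*Then $\|R\|_{L^p}\le C(\sqrt p+p^2/r)$ for $2\le p\le r$, where $C$ depends only on $\alpha$.*

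*Proof of Proposition 2.* By decreasing $c$ we may assume that $r$, and hence $N$, is large. As in [11, 17], we expand in Hermite polynomials and split according to the overlap of two replicas.

*Step 1: two replicas.* Let $\Xi$ be the $r\times D$ matrix with rows $(\xi^\mu_i\xi^\mu_j)_{i<j}$. Put $X=O_1\Xi$ with $O_1$ Haar, and $\rho=(1+\omega^2)^{-1}$. By Remark 1, $f$ is a polynomial of degree $d\le2cr$ in

$$Y=\sqrt\rho\,O_1\eta=\sqrt\rho\,X+\sqrt{1-\rho}\,G,$$

where $G$ is standard Gaussian and independent of $X$. In the empty network $Y$ is standard Gaussian. Since $\mathbb EH_{\mathbf n}(Y)=\rho^{|\mathbf n|/2}\mathbb EH_{\mathbf n}(X)$, the Cauchy–Schwarz inequality gives

$$\frac{(\mathbb Ef)^2}{\mathbb E_0f^2}\le\sum_{k\le d}\rho^k\,\mathbb E\,\Phi_k(X,X'),\tag{2.3}$$

where $X'$ is an independent copy of $X$.

We have $|X|^2=M:=rD$ exactly. Also $\langle X,X'\rangle=\sqrt D\operatorname{tr}OA$, with $O$ Haar and independent of $A$. Setting $\zeta=\hat t\sqrt D$, formula (2.2) becomes

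$$\sum_kt^k\Phi_k(X,X')=e^{M\varphi(t)}\,e^{-r\zeta^2/2}\,e^{\zeta\operatorname{tr}OA}.\tag{2.4}$$

Because $\rho\le C/N$, for $|t|\le2\rho$ we have $|\zeta|\le C|t|/\rho$ and $M|\varphi(t)|\le C$.

*Step 2: typical replicas.* Let $\mathcal G=\{R\le\varepsilon r\}$ for a small constant $\varepsilon$. On $\mathcal G$ we have $\|A\|_2^2\le2r^2$ and $\|A\|\le\varepsilon^{1/3}r$, so Lemma 1 applies to $B=|\zeta|A$. Averaging (2.4) over $O$ gives

$$\Big|\sum_kt^k\,\mathbb E_O\Phi_k\Big|\le e^{C_1(1+R)}\qquad(|t|=2\rho),$$

with $C_1$ independent of $\varepsilon$. By Cauchy's estimate, $\rho^k|\mathbb E_O\Phi_k|\le2^{-k}e^{C_1(1+R)}$ on $\mathcal G$.

Use Lemma 2 for $p\le\sqrt\varepsilon\,r$, and the definition of $\mathcal G$ for larger $p$. This yields

$$\|R\,\mathbf 1_{\mathcal G}\|_{L^p}\le C(\sqrt p+\sqrt\varepsilon\,p)\qquad\text{for all }p\ge2 .$$

Expanding the exponential shows that $\mathbb E\,e^{C_1R}\mathbf 1_{\mathcal G}\le C$ for small $\varepsilon$, which we now fix. Hence $\mathcal G$ contributes a bounded amount to (2.3).

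*Step 3: atypical replicas.* Markov's inequality with $p=\gamma r$ gives $\mathbb P(\mathcal G^c)\le e^{-\gamma r}$ for a small constant $\gamma>0$.

Only the powers $(\operatorname{tr}OA)^j$ with $j\le k$ enter the coefficient of $t^k$ in (2.4). Cauchy's estimate on $|t|=\theta\rho$, with $0<\theta\le1$, therefore gives

$$\rho^k|\Phi_k|\le C\theta^{-k}e^{C\theta^2r}\sum_{j\le k}\frac{(C\theta|\operatorname{tr}OA|)^j}{j!}.$$

For $1\le j\le r$, inequality (A.1) and Lemma 2 give

$$\|\operatorname{tr}OA\|_{L^{2j}}\le C\sqrt{j/r}\;\big\|\,\|A\|_2\big\|_{L^{2j}}\le C\sqrt{jr}.$$

Since $\sum_jx^j/\sqrt{j!}\le2e^{x^2}$, we obtain $\rho^k\|\Phi_k\|_{L^2}\le C\theta^{-k}e^{C_2\theta^2r}$. So $\mathcal G^c$ contributes at most

$$C(d+1)\,\theta^{-d}\exp\big(C_2\theta^2r-\gamma r/2\big)$$

to (2.3). Choose $\theta$ with $C_2\theta^2\le\gamma/4$, and then choose $c$ small. This contribution is then bounded too. ∎

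**Remark 2.** The constant in (2.1) cannot be replaced by $1+o(1)$. Take $\omega=\sqrt K$ and $r\to\infty$. Label the edges of a four-cycle with two distinct row indices, each used twice. The corresponding monomial in $Y$ has mean $\rho^2/(r+2)$, and these monomials contribute $\frac38\alpha^{-4}+o(1)$ to (2.3). The optimal polynomial in $Y$ is $O(r)$-invariant, so it is a polynomial in $W^{(r)}$.

The linear dependence on $r$ is optimal, and it is matched by an algorithm.

**Proposition 3.** *Let $\omega=\sqrt K$ and let $\alpha$ be small enough. Then:*

1. *For some polynomial of degree $r+\lceil\log N\rceil$, the ratio $\mathbb Ef/(\mathbb E_0f^2)^{1/2}$ diverges.*
2. *In time $e^{Cr}\operatorname{poly}(N)$ one can compute from $W^{(r)}$ a list that w.h.p. contains, for each $\mu\le r$, a configuration with $|m_\mu|\ge0.99$.*

*Proof.* See Appendix B. ∎

The undisclosed patterns thus protect one another. The last $O(\log N)$ of them can be found in polynomial time, while any fixed fraction of them requires degree of order $N$.

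### 2.2 Route Two: Reduction from tensor PCA

Low-degree bounds are standard evidence of hardness, but they do not imply it in general [18]. We now treat arbitrary algorithms.

**Definition 4.** In *tensor PCA* one observes $Y_{abc}=\tau v_av_bv_c+g_{abc}$ for $a<b<c\le n$. Here $v$ is uniform in $\{\pm1\}^n$ and the $g_{abc}$ are independent standard Gaussians. The task is to recover $v$.

Exhaustive search succeeds when $\tau\gg\sqrt{\log n}/n$. The known polynomial-time algorithms need $\tau\ge n^{-3/4-o(1)}$ [10, 19]. The *tensor PCA conjecture* states that, for every $\varepsilon>0$, no polynomial-time algorithm recovers $v$ w.h.p. when $\tau\le n^{-3/4-\varepsilon}$. See [11, 14] for evidence.

Call a slot *blank* if $\xi^\mu=0$, so that it contains only noise. Proposition 1 remains true for the other slots, with the same proof.

**Proposition 4.** *Let $0<\omega\le\sqrt K$, and let $K_0$ slots be blank, with $1\le K_0<K$. If this network has an extractor, then tensor PCA can be solved exactly, w.h.p. and in polynomial time, at*

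$$\tau=\frac{\log N}{\omega\sqrt{K_0}},\qquad N=\Big\lfloor\frac n{1+\alpha}\Big\rfloor .$$

*Hence, under the tensor PCA conjecture, there is no extractor when $\omega^2K_0\ge N^{3/2+\varepsilon}$.*

At the noise level of [4], it is enough to leave $N^{1/2+\varepsilon}$ of the $\alpha N$ slots blank.

*Proof.* We hide part of $v$ among patterns of our own. The extractor will rarely return that particular pattern, so we amplify its success by resampling the noise, in the spirit of [20].

*Step 1: embedding.* Append two Gaussian tensors to $Y$ and rotate the triple. This gives three copies $Y^{(1)},Y^{(2)},Y^{(3)}$ of amplitude $\tau'=\tau/\sqrt3$, independent given $v$. This is the usual Gaussian cloning (see [14]).

Let $x=(v_1,\dots,v_N)$, and let $u$ be the next $K_0+1$ coordinates of $v$, normalized to unit length. Take the entries of $Y^{(1)}$ with two indices in the first block and one in the second. They form a $(K_0+1)\times D$ matrix

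$$S=\tau'\sqrt{K_0+1}\;u\,(x_ix_j)_{i<j}+G .$$

Put $\varrho=(\omega\tau'\sqrt{K_0+1})^{-1}$, so that $\varrho\le\sqrt3/\log N$. A *trial* consists of the following operations.

1. Draw a Gaussian matrix $G'$ and form
$$\tilde S=\omega\big(\varrho S+\sqrt{1-\varrho^2}\,G'\big)=u\,(x_ix_j)_{i<j}+\omega\tilde G,\qquad \tilde G=\varrho G+\sqrt{1-\varrho^2}\,G'.$$
2. Draw uniform signs $\epsilon_1,\dots,\epsilon_N$ and multiply column $ij$ of $\tilde S$ by $\epsilon_i\epsilon_j$.
3. Draw $K-K_0-1$ new noisy patterns and add their couplings to $\tilde S^{\mathsf T}\tilde S$.
4. Run the extractor and multiply its output coordinatewise by $\epsilon$.

The trial *succeeds* if the result has overlap at least $\delta$ with $\pm x$.

Fix $v$. A rotation sending $u$ to the first basis vector preserves $\tilde S^{\mathsf T}\tilde S$ and the law of $\tilde G$. So the extractor receives exactly a network with $K_0$ blanks whose first pattern is $(\epsilon_ix_i)_i$. The stored patterns are exchangeable, hence a trial succeeds with probability $p\ge N^{-B}/K$.

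*Step 2: amplification.* Let $\psi(\tilde G)\in[0,1]$ be the probability of success given $\tilde G$. Given $G$, the trials are independent and succeed with probability $T_\varrho\psi(G)$, where $T_\varrho$ is the Ornstein–Uhlenbeck operator.

Nelson's inequality [21] states that $\|T_\varrho\psi\|_{L^2}\le\|\psi\|_{L^{1+\varrho^2}}$. Since $\varrho^2\log(1/p)\to0$, it gives

$$\mathbb E(T_\varrho\psi)^2\le p^{2/(1+\varrho^2)}=(1+o(1))\,p^2 .$$

As $\mathbb E\,T_\varrho\psi=p$, Chebyshev's inequality shows that $T_\varrho\psi(G)\ge p/2$ w.h.p. Thus w.h.p. one of $\lceil KN^{B+1}\rceil$ trials succeeds.

*Step 3: exact recovery.* Our assumptions imply $\tau N\ge\alpha^{-1}\log N$. For each output $\sigma$, define a candidate $w\in\{\pm1\}^n$ by

$$w_a=\operatorname{sign}\sum_{i<j\le N,\ i,j\ne a}Y^{(2)}_{aij}\sigma_i\sigma_j ,$$

where indices are read as unordered. For a successful $\sigma$, the sum multiplied by $v_a$ has mean at least $\tau'\delta^2N^2/3$ and standard deviation at most $N$. Hence $w=v$ except with probability $ne^{-c\log^2N}$.

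Return the candidate that maximizes $\sum Y^{(3)}_{abc}w_aw_bw_c$. If $w$ and $v$ differ in $\ell\ge1$ places, their triple products differ in $\ell\binom{n-\ell}2+\binom\ell3\ge cn^2$ places. Such a $w$ beats $v$ with probability at most $e^{-c\log^2N}$. A union bound over the candidates concludes the proof. ∎

**Remark 3.** The quenched average defined in [4] treats the unretrieved patterns as unstructured matrices with independent $\pm1$ entries. At $\omega=\sqrt K$, Proposition 4 remains true with such matrices in place of the blanks.

To see this, run the reduction with noise amplitude $\sqrt{K+1}$ in $\tilde S$, and put $\rho=1/(K+1)$. By the Hermite expansion, the density of $\pm1+\sqrt K\,g$ relative to $\mathcal N(0,K+1)$ has second moment $1+O(\rho^4)$. The density of $\mathcal N(0,K)$ relative to the same law has second moment $(1-\rho^2)^{-1/2}$. So the density of the true network relative to the simulated one has second moment

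$$(1+O(\rho^4))^{K_0D}\,(1-\rho^2)^{-D/2}=O(1).$$

By Cauchy–Schwarz, a success probability $p$ in the true network becomes at least $cp^2$ in the simulation. Steps 2 and 3 then apply with polynomially more trials.

### 2.3 Phase Diagram

We now interpolate between Boolean and extremely noisy patterns by setting $\omega=N^b$.

**Proposition 5.** *Allow any number $K_0=o(N)$ of blanks, including none.*

1. *If $b<1/4$, then for every $\delta>0$ a polynomial-time algorithm computes from $W$ a list with the following property. W.h.p., for all but $o(N)$ patterns, the list contains a configuration with $|m_\mu|\ge1-\delta$.*
2. *If $b>1/2$, there is no extractor, even with unlimited running time.*

*Proof.* See Appendix C. ∎

Take $\alpha$ small and $K_0=\lceil N/\log N\rceil$. Propositions 1, 4 and 5 give three phases.

| Phase | Noise amplitude | Patterns in the couplings | Reading without a cue |
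|---|---|---|---|
| Open | $\omega\le N^{1/4-\varepsilon}$ | recalled from a cue | polynomial time |
| Locked | $N^{1/4+\varepsilon}\le\omega\le\sqrt K$ | recalled from a cue | hard, under the tensor PCA conjecture |
| Erased | $\omega\ge N^{1/2+\varepsilon}$ | lost | impossible |

## 3 Conclusions

The noise that the MDAM tolerates also conceals its content. At small load, a cue recalls a pattern in a bounded number of sweeps. Without a cue, polynomials of degree proportional to $N$ are needed even to separate the network strongly from an empty one. With a vanishing fraction of blank slots, and under the tensor PCA conjecture, reading becomes hard at noise exponent exactly $1/4$.

The two routes have different scopes. Proposition 2 is unconditional and covers the network with every slot filled, but it concerns polynomial tests at noise of order $\sqrt N$ or more. Proposition 4 covers all efficient algorithms throughout the locked phase, but it needs blank slots (or unstructured ones, at $\omega=\sqrt K$). We have not found a reduction for the completely filled network.

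## A Low-degree computations: details

### A.1 The orthogonal integral

We use concentration on $SO(r)$ [22, Ch. 5]. If $g$ is centered and $L$-Lipschitz for $\|\cdot\|_2$, then

$$\mathbb E\,e^{g}\le e^{CL^2/r}.\tag{A.1}$$

The same holds on the other component of $O(r)$. By the entropy inequality, a measure $\langle\cdot\rangle$ with relative entropy $h$ with respect to Haar measure then satisfies

$$|\langle g\rangle|\le CL\sqrt{h/r},\qquad\langle g^2\rangle\le CL^2(1+h)/r.\tag{A.2}$$

**Real coupling.** We first prove that every real $B$ satisfies

$$\log Z(B)\le\frac{\|B\|_2^2}{2r}+C\,\mathcal E(B).\tag{A.3}$$

It suffices to work on $SO(r)$, since multiplying $B$ by a reflection gives the other component. For $r\ge4$, every monomial of degree one or three in $O$ is centered. Indeed, we may flip the signs of a row that occurs an odd number of times and of a row that does not occur.

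Put $X=OB$ and $f_j=\operatorname{tr}X^j$. For $0\le u\le1$, let $\langle\cdot\rangle$ be Haar measure tilted by $e^{uf_1}$. Since $\mathbb Ee^{uf_1}\ge1$, its relative entropy satisfies

$$h\le\log\mathbb Ee^{2uf_1}\le C\|B\|_2^2/r .$$

The generators $E_{ab}=e_ae_b^{\mathsf T}-e_be_a^{\mathsf T}$, $a<b$, satisfy

$$\sum E_{ab}^2=-(r-1)I,\qquad \sum E_{ab}YE_{ab}=Y^{\mathsf T}-(\operatorname{tr}Y)I,$$

$$\sum\operatorname{tr}(E_{ab}Y)\operatorname{tr}(E_{ab}Y')=\operatorname{tr}(Y^{\mathsf T}Y')-\operatorname{tr}(YY').$$

Integration by parts along them gives $\langle\Delta g+u\nabla f_1\cdot\nabla g\rangle=0$. The choices $g=f_1$ and $g=f_2$ give the first two Schwinger–Dyson equations:

$$(r-1)\langle f_1\rangle=u\big(\|B\|_2^2-\langle f_2\rangle\big),\qquad (r-1)\langle f_2\rangle=\|B\|_2^2-\langle f_1^2\rangle+u\langle g_3\rangle,$$

where $g_3=\operatorname{tr}(X^{\mathsf T}X^2)-\operatorname{tr}X^3$.

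Both $f_1$ and $g_3$ are centered under Haar measure. Their Lipschitz constants are at most $\|B\|_2$ and, by Hölder's inequality, $4\|B\|_6^3$. Substituting the second equation into the first and using (A.2), we get

$$\langle f_1\rangle\le\frac{u\|B\|_2^2}{r}+C\Big(\frac{\|B\|_2^2}{r^2}+\frac{\|B\|_2^4}{r^4}+\frac{\|B\|_2\|B\|_6^3}{r^3}\Big).$$

The bracket is $O(\mathcal E(B))$, because

$$\|B\|_2^4/r\le\|B\|_4^4\le\|B\|_2\|B\|_6^3.\tag{A.4}$$

Integrating over $u\in[0,1]$ proves (A.3).

**Complex coupling.** We may take $B=\operatorname{diag}(b_i)$ with $0\le b_i\le r/4$. Let $x_i$ and $x_i'$ be the rows of $\sqrt r\,O_1$ and $\sqrt r\,O_2$, for independent Haar matrices $O_1,O_2$. Every row has squared norm exactly $r$. We can therefore apply (2.2) to each pair of rows, with its own parameter $w_i$, $|w_i|\le\frac12$. Multiplying and averaging gives

$$\mathcal M(w):=Z\big(r\operatorname{diag}(\hat w_i)\big)\prod_ie^{-r\hat w_i^2/2+r\varphi(w_i)}=\sum_{\mathbf n_1,\dots,\mathbf n_r}\Big(\mathbb E\prod_iH_{\mathbf n_i}(x_i)\Big)^2\prod_iw_i^{|\mathbf n_i|}.$$

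Mehler's series converges locally uniformly, which justifies the interchange. All the coefficients on the right are nonnegative, so

$$|\mathcal M(w)|\le\mathcal M(|w_1|,\dots,|w_r|).\tag{A.5}$$

Set $y_i=zb_i/r$ and $w_i=2y_i/(1+\sqrt{1+4y_i^2})$. Then $\hat w_i=y_i$ and $|w_i|\le2b_i/r\le\frac12$. Let $\tilde B$ be the diagonal matrix with entries $r|w_i|/(1-|w_i|^2)\le3b_i$.

By (A.4), the terms containing $\varphi$ on either side of (A.5) add up to $O(\mathcal E(B))$. Taking logarithms and applying (A.3) to $\tilde B$, we find

$$\log|Z(zB)|-\frac{\operatorname{Re}z^2}{2r}\|B\|_2^2\le\log Z(\tilde B)-\frac{\|\tilde B\|_2^2}{2r}+C\mathcal E(B)\le C'\mathcal E(B).$$

This proves Lemma 1. ∎

### A.2 The overlap matrix

Let $F$ be a function of independent uniform signs, and let $F^e$ be its value after flipping sign $e$. By [23, Theorem 2], for $p\ge2$,

$$\|(F-\mathbb EF)_+\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum_e(F-F^e)_+^2\Big)^{1/2}\Big\|_{L^p}.\tag{A.6}$$

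If $F$ is convex and $L$-Lipschitz, the right side is at most $CL\sqrt p$.

Condition on the $r\times N$ matrix $\xi'$, and put $\kappa=\|\xi'\|/\sqrt N\ge1$. With $g_{\mu\nu}=\xi^\mu\cdot\xi'^\nu/\sqrt N$ we have

$$A_{\mu\nu}=\frac N{2\sqrt D}\,(g_{\mu\nu}^2-1).$$

Flipping $e=(\mu,i)$ adds to $A$ a matrix $\delta^e$ supported on row $\mu$, with entries

$$\delta^e_{\mu\nu}=\frac{2N}{\sqrt D}\Big(\frac1N-\frac{\xi^\mu_i\xi'^\nu_ig_{\mu\nu}}{\sqrt N}\Big).$$

Summing over $i$ and using $r\le\alpha N$, we obtain, for every matrix $\Gamma$,

$$\sum_e\langle\Gamma,\delta^e\rangle^2\le C\kappa^2\sum_{\mu,\nu}\Gamma_{\mu\nu}^2(1+g_{\mu\nu}^2),\qquad\sum_e\|\delta^e\|_2^4\le C\sum_{\mu,\nu}(1+g_{\mu\nu}^4).\tag{A.7}$$

**The Frobenius norm.** The variable $U=\|A\|_2^2/r-r$ is centered, since $\mathbb EA_{\mu\nu}^2=1$. Moreover, $U^e-U=(2\langle A,\delta^e\rangle+\|\delta^e\|_2^2)/r$. By (A.7),

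$$\sum_e(U^e-U)^2\le C\kappa^2\Big(1+r^{-2}\sum_{\mu,\nu}g_{\mu\nu}^6\Big).$$

The function $(\sum g_{\mu\nu}^6)^{1/6}$ is convex and $\kappa$-Lipschitz in $\xi$, with mean $O(r^{1/3})$. Its $L^{3p}$ norm is therefore at most $C(r^{1/3}+\kappa\sqrt p)$. Applying (A.6) to $U$ and $-U$ gives

$$\|U\|_{L^p}\le C\kappa^4(\sqrt p+p^2/r).$$

**The sixth Schatten norm.** Let $V=\|A\|_6$. The rows of $A$ are independent copies of a vector $a$, whose second-moment matrix is

$$\Sigma=\frac{(\xi'\xi'^{\mathsf T})^{\circ2}-N\mathbf 1\mathbf 1^{\mathsf T}}{2D}.$$

Here $\circ2$ denotes the entrywise square. Schur's bound for entrywise products of positive semidefinite matrices gives $\|\Sigma\|\le2\kappa^2$. Expanding $\operatorname{tr}(A^{\mathsf T}A)^3$ according to which rows coincide,

$$\mathbb EV^6\le r^3\operatorname{tr}\Sigma^3+3r^2\|\Sigma\|\,\mathbb E|a|^4+r\,\mathbb E|a|^6\le C\kappa^6r^4 .$$

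By duality, $V=\langle\Gamma,A\rangle$ for some $\Gamma$ with $\|\Gamma\|_2\le\|\Gamma\|_{6/5}=1$. Hence $V-V^e\le|\langle\Gamma,\delta^e\rangle|$. We now use (A.6), (A.7) and the sub-Gaussian bound $\|\max|g_{\mu\nu}|\|_{L^p}\le C\sqrt{p+\log r}$. They give

$$\|V\|_{L^p}\le C\kappa(r^{2/3}+p)\qquad(p\ge2).$$

For $p\le r$, it follows that $\|V^3/r^2\|_{L^p}\le C\kappa^3(1+p^2/r)$.

Finally we average over $\xi'$. The standard bound $\mathbb P(\|\xi'\|>C(\sqrt N+\sqrt r+t))\le2e^{-t^2}$ [24, Theorem 4.4.5] implies $\|\kappa\|_{L^{4r}}\le C$. This proves Lemma 2. ∎

## B Zero-temperature retrieval and exhaustive search

In this appendix $\alpha$ is small and the constants are absolute. Put $a_\mu=\xi^\mu/\sqrt N$. The norm of the matrix with columns $a_\mu$ tends to $1+\sqrt\alpha$ [25], so w.h.p. it is at most $1+2\sqrt\alpha$.

A net argument and Gaussian concentration show that $\sup_{|z|=1}\|\sum_\mu z_\mu J^\mu\|$ is at most $C\sqrt N$, both w.h.p. and in $L^p$ for $p\le8N$. Therefore, w.h.p.,

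$$\eta^\mu/N=a_\mu a_\mu^{\mathsf T}+E_\mu,\qquad\Big\|\sum_\mu z_\mu E_\mu\Big\|\le C\sqrt\alpha\,|z|\quad\text{for all }z.\tag{B.1}$$

The removed diagonal is absorbed in $E_\mu$. Blank slots and the empty network satisfy (B.1) with $a_\mu=0$.

*Proof of Proposition 1.* Take $\mu=1$. Let $s=\sigma/\sqrt N$ and $z_\nu=s^{\mathsf T}\eta^\nu s/N$. We have $\sum_\nu m_\nu^2\le1+C\sqrt\alpha$. By (B.1), $z$ is within $C\sqrt\alpha$ of $(m_\nu^2)_\nu$. The vector of fields is a positive multiple of

$$F=\sum_\nu z_\nu\frac{\eta^\nu}Ns=\sum_\nu m_\nu^3a_\nu+O(\sqrt\alpha),$$

where the error is in Euclidean norm.

Each site where the updated spin differs from $\xi^1_i$ contributes at least $m_1^6/N$ to $|F-m_1^3a_1|^2$. So the new magnetization satisfies

$$1-m_1'\le\frac{2\,|F-m_1^3a_1|^2}{m_1^6}\le\frac{16\sum_{\nu\ne1}m_\nu^6+C\alpha}{m_1^6}.\tag{B.2}$$

For the cue, $\sum_{\nu\ne1}m_\nu^6\le2\cdot10^{-4}m^8$. One step therefore gives $1-m_1'\le1/100$, provided $c$ is small.

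Now suppose that $x=1-m_1\le1/100$. Then $\sum_{\nu\ne1}m_\nu^2\le2x+C\sqrt\alpha$, and (B.2) gives

$$x'\le600x^3+C\alpha\le x/2+C\alpha .$$

Iterating proves the claim. All the estimates hold simultaneously for every pattern and every configuration. ∎

*Proof of Proposition 3.* For the first part, let $k=r+\lceil\log N\rceil$, let $z$ be uniform on the unit sphere of $\mathbb R^r$, and set

$$f=\mathbb E_z\operatorname{tr}\Big(\sum_{\mu\le r}z_\mu\eta^\mu/N\Big)^{2k}\ge0 .$$

The moments of $z$ are sums over pairings, so $f$ is a polynomial of degree $k$ in $W^{(r)}$. The moment bound preceding (B.1) gives $(\mathbb E_0f^2)^{1/2}\le N(C\alpha)^k$.

In the loaded network, the vector $w_\mu=a_1^{\mathsf T}\eta^\mu a_1/N$ has $|w|\ge\frac12$ w.h.p. In that case

$$f\ge\mathbb E_z\langle z,w\rangle^{2k}\ge4^{-k}\prod_{j<k}\frac{2j+1}{r+2j}\ge(12e)^{-k}.$$

Since $k\ge\log N$, the ratio diverges for small $\alpha$.

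For the second part, factor $W^{(r)}$ to obtain $O\eta$. Take a net of the unit sphere of $\mathbb R^r$ with a small fixed mesh and $e^{Cr}$ points. For each $z$ in the net, list the signs of the top eigenvector of $\sum_\nu z_\nu(O\eta)^\nu/N$.

For the point closest to $Oe_\mu$, inequality (B.1) shows that this matrix is within a small constant of $a_\mu a_\mu^{\mathsf T}$ in operator norm. Its top eigenvector is then within $1/20$ of $\pm a_\mu$, and its signs have $|m_\mu|\ge0.99$. ∎

## C Low and high noise analysis

**Low noise.** We combine the Kronecker matrix of Hopkins, Shi and Steurer [19] with the rounding method of [7, 8]. We use the following bound [26, Theorem 4.1.1]. For fixed $d\times d$ matrices $B_k$ and independent standard Gaussians $g_k$,

$$\mathbb E\Big\|\sum_kg_kB_k\Big\|\le\sqrt{2v\log2d},\qquad v=\max\Big(\Big\|\sum_kB_kB_k^{\mathsf T}\Big\|,\Big\|\sum_kB_k^{\mathsf T}B_k\Big\|\Big).\tag{C.1}$$

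Let the first $L=K-K_0$ slots be the filled ones. W.h.p. $\|\sum_\mu a_\mu a_\mu^{\mathsf T}\|\le C_0$, where $C_0$ depends on $\alpha$.

Obtain $O\eta$ as in Remark 1, draw an independent copy $J'$ of $J$, and set $T^\pm=(O\eta\pm\omega J')/N$. These two arrays have the same signal and independent noises. Form the symmetric $N^2\times N^2$ matrix

$$\mathcal T=\sum_\nu T^+_\nu\otimes T^-_\nu,$$

where $\otimes$ is the Kronecker product. A common rotation of $T^\pm$ leaves $\mathcal T$ unchanged, so we may analyze it with $O=I$.

Let $\mathbf A$ have columns $a_\mu\otimes a_\mu$ for $\mu\le L$. The removed diagonals contribute $O(1/N)$ to $\|\mathcal T-\mathbf A\mathbf A^{\mathsf T}\|$. Apply (C.1) to the two signal–noise terms and, conditionally on one of the noises, to the noise–noise term. In probability, this gives

$$\epsilon:=\|\mathcal T-\mathbf A\mathbf A^{\mathsf T}\|=O\Big(\frac1N+\frac{\omega\sqrt{\log N}}{\sqrt N}+\frac{\omega^2\sqrt{K\log N}}N\Big),$$

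which tends to zero for $b<1/4$.

Let $P$ project onto the top $L$ eigenvectors of $\mathcal T$. It maximizes $\operatorname{tr}P\mathcal T$ among projections of rank $L$, so $\operatorname{tr}P\mathbf A\mathbf A^{\mathsf T}\ge L-2L\epsilon$. Equivalently,

$$\|(I-P)\mathbf A\|_2^2\le2L\epsilon .$$

Also $\mathbb E\|\mathbf A^{\mathsf T}\mathbf A-I\|_2^2\le3\alpha^2$. Thus $P\mathbf A$ is within $o(\sqrt N)$ of an isometry in $\|\cdot\|_2$. Its polar factor gives an orthonormal basis $B_1,\dots,B_L$ of the range of $P$, read as $N\times N$ matrices, with

$$\sum_\mu\|B_\mu-a_\mu a_\mu^{\mathsf T}\|_2^2=o(N).\tag{C.2}$$

The law of the output below does not depend on the choice of orthonormal basis, so the algorithm need not know this one.

Clip the singular values of $[B_1|\cdots|B_L]$ at $\sqrt{C_0}$, and then do the same with the transposed blocks. Each operation is a Euclidean projection onto a convex set containing $(a_\mu a_\mu^{\mathsf T})_\mu$, so (C.2) is preserved. The second operation multiplies every block on the right by the same contraction, so it preserves the first bound. Afterwards $v\le C_0$ in (C.1), and $\|B_\mu-a_\mu a_\mu^{\mathsf T}\|=o(1)$ for all but $o(N)$ indices.

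Fix such an index $\mu$ and a large constant $Q$. With probability at least $N^{-Q^2}$,

$$g_\mu\ge Q\sqrt{\log N}\qquad\text{and}\qquad\Big\|\sum_{\nu\ne\mu}g_\nu B_\nu\Big\|\le C\sqrt{\log N}.$$

On this event, the top left singular vector of $\sum_\nu g_\nu B_\nu$ is within $O(1/Q)$ of $\pm a_\mu$. Its signs then have $|m_\mu|\ge1-O(Q^{-2})$. Listing these signs for $\lceil N^{Q^2+1}\rceil$ independent draws proves the first part of Proposition 5.

**High noise.** Consider the reference law in which $\eta^1=\omega J^1$ and $\xi^1$ is independent of the couplings. Under it, any output satisfies $\mathbb P(|m_1|\ge\delta)\le2e^{-\delta^2N/2}$.

The density of the true joint law relative to the reference law has second moment $e^{D/\omega^2}$, which is $e^{o(N)}$ for $b>1/2$. Cauchy–Schwarz and a union bound over the patterns give

$$\mathbb P\Big(\max_\mu|m_\mu|\ge\delta\Big)\le e^{-\delta^2N/4+o(N)} .$$

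This proves the second part. ∎
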